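\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm,booktabs,enumitem}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Textbook Exp3 is not mean-based:\\ Dominated actions can take over in self-play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-based learners converge to rationalizable actions in every finite game. Exp3 is the standard example of such a learner under bandit feedback, but the proofs of this property use explicit exploration. The textbook version of Exp3 estimates losses and has no exploration term.

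We show that for this version the conclusion fails almost as badly as it can. For every $\varphi<1$, there is an open set of two-player games in which, when both players run anytime Exp3, one of them chooses strictly dominated actions in at least a fraction $\varphi$ of the rounds, with probability tending to one. On an open set of $6\times 6$ games, actions dominated by pure actions keep a constant frequency. Both results hold for every constant in the learning rate $\beta/\sqrt t$, with deterministic or noisy rewards.

The cause is that Exp3 forgets. When expected losses are bounded away from zero, its unbiased estimates of the average losses all approach the learner's own average loss. Exp3 therefore has sublinear regret on every interval and is not mean-based at any rate.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A learner with bandit feedback repeatedly chooses an action and sees the reward of that action only. When several such learners meet in a game, the least one can hope for is that they stop playing strictly dominated actions. Mean-based algorithms, which avoid actions whose average reward so far is low, have this property. This paper shows that the textbook form of Exp3 is not one of them, and that in self-play it can spend nearly all of its time on dominated actions.

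\subsection{Why should we ask whether Exp3 is mean-based?}

\begin{description}
\item[Convergence.] \citet{dob26} prove that mean-based learners converge to the correlated rationalizable actions of a finite game, and deduce nearly competitive prices in Bertrand markets. Exp3 is the main example that links this theory to algorithms in common use.

\item[Exploration.] \citet{dk26} study mean-based algorithms with bandit feedback and an unknown horizon. Their lower bound shows that such an algorithm must keep sampling actions that look bad. Their mean-based variant of Exp3 does so by mixing in a uniform distribution, and in their experiments it is faster when it mixes in less.

\item[The algorithm in the books.] The standard references \citep{bc12,ls20} present Exp3 with estimated losses and no mixing at all. Its estimates are unbiased and its regret is $\mathcal O(\sqrt T)$. Its mean motion is the replicator dynamics, which eliminates dominated actions. It is natural to expect that the exploration term matters only for the proofs.
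\end{description}

This leads to two questions.
\begin{enumerate}
\itshape
\item Is Exp3 mean-based without explicit exploration?
\item If not, does it still eliminate dominated actions when it plays against itself?
\end{enumerate}

\subsection{Contributions of this paper}

Both answers are negative. Our main result concerns the second question.

\begin{theorem*}[\cref{thm:main}, simplified]
For every $\varphi<1$ there is a nonempty open set of two-player games with the following property. If both players run Exp3, then with probability tending to one as $T\to\infty$, the first player chooses strictly dominated actions in at least $\varphi T$ of the first $T$ rounds.
\end{theorem*}

In more detail, we obtain the following.
\begin{enumerate}
\item The theorem needs no adversary and no special initialization. One game works for all horizons and all learning rates $\beta/\sqrt t$, including the standard one. The smallest games in our family have six actions per player. In them, actions dominated by \emph{pure} actions keep a positive frequency.
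\item We show that Exp3 forgets its average rewards in every environment with expected losses bounded away from zero (\cref{thm:forget}). In particular it is not mean-based.
\item The mechanism differs from those in deterministic dynamics. A single play of an improbable action removes that action from play for a long time. We show that this happens often enough, and to few enough actions at once, that a dominating strategy is almost never available in full.
\end{enumerate}

\subsection{Related work}

\subsubsection{Exp3 and its estimates}

Exp3 is due to \citet{acfs02}, who use estimated rewards and explicit exploration. We study the anytime, loss-based form in \citet[Section~3.1]{bc12}. It is well known that its estimates have a large variance and that its regret can be linear with constant probability \citep[Chapter~11]{ls20}. This is the reason for biased variants such as Exp3-IX \citep{neu15}. Biased estimates can also produce tracking guarantees \citep[Section~3.4.3]{bc12}. \Cref{thm:forget} finds a weak form of tracking in the unbiased algorithm.

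\subsubsection{Mean-based algorithms}

\citet{bmsw18} introduced the class and showed that it contains a finite-horizon version of Exp3. \citet{dk26} extend this to unknown horizons. Convergence results are due to \citet{dhlz22} for first-price auctions and to \citet{dob26} for general games. None of these theorems is contradicted here. Our results show that they do not extend to Exp3 without exploration.

\subsubsection{Dominated actions}

Strictly dominated actions die out under the replicator dynamics \citep{akin80} and under regularized learning \citep{ms16}. This remains true under payoff noise of bounded variance \citep{bm17,mz19}. \citet{wxy22} show that iterated elimination can take exponentially long, which is a statement about speed and not about the limit.

Regret bounds alone cannot give elimination, because a coarse correlated equilibrium may be supported on dominated actions \citep{vz13}. This leaves open whether a given algorithm reaches such an equilibrium. The closest results to ours are those of \citet{hs11} and \citet{mv22}. They prove survival under deterministic dynamics other than the replicator dynamics, such as dynamics that favor rare strategies. We borrow their idea of adding a slightly worse alternative to a game in which play cycles. The cycle we use is that of \citet{shapley64}. We are not aware of an earlier survival result for Exp3 in self-play.

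\section{Preliminaries}

\subsection{Setting and notation}

A learner has $k\ge2$ actions. In round $t$ it draws $a_t\sim p_t$ and observes the coordinate $x_t(a_t)$ of a reward vector $x_t\in[0,1]^k$. The losses are $\ell_t(a)=1-x_t(a)$. We write $\E_t$ for the expectation given the first $t-1$ rounds. Given these rounds, $x_t$ and $a_t$ are independent. Unless stated otherwise, we assume that for some $\lambda>0$,
\begin{equation}\label{eq:floor}
\E_t[\ell_t(a)]\ge\lambda\qquad\text{for all $t$ and $a$.}
\end{equation}

A two-player \emph{game} is a pair of matrices of mean rewards. In every round, matrices with these means and with entries in $[0,1]$ are drawn independently of the past and of the current actions. This covers deterministic rewards and Bernoulli rewards. The players randomize independently. An action is \emph{strictly dominated} if some mixed strategy has a strictly larger mean reward against every action of the opponent. Such an action is not correlated rationalizable.

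\begin{definition}[\citealp{bmsw18,dk26}]
Let $\alpha_t(a)=\frac1t\sum_{s\le t}x_s(a)$. An algorithm is \emph{mean-based} if there is a sequence $\gamma_t\downarrow0$ such that, on every reward sequence, $\alpha_t(a')-\alpha_t(a)>\gamma_t$ implies $\mathbb P(a_{t+1}=a)\le\gamma_t$.
\end{definition}

Positive constants $c,C$ may change from line to line. They may depend on $k$, $\lambda$, the constant $\beta$ below and the game, but not on time or history. A random variable is $\oP(T)$ if its ratio to $T$ tends to zero in probability. We write $\Delta z_t=z_{t+1}-z_t$.

\subsection{Definition of the algorithm}

Fix $\beta>0$ and let $\eta_t=\beta/\sqrt t$. In this paper, \emph{Exp3} is the algorithm
\[
p_t(a)=\frac{\exp(-\eta_t\hat S_{t-1}(a))}{\sum_b\exp(-\eta_t\hat S_{t-1}(b))},\qquad
\hat S_t(a)=\sum_{s\le t}\hat\ell_s(a),\qquad
\hat\ell_t(a)=\frac{\ell_t(a)}{p_t(a)}\,\ind[a_t=a].
\]
The standard choice is $\beta=\sqrt{\log(k)/k}$.

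We follow an action through its \emph{gap} $G_t(a)=\eta_t^{-1}\log(1/p_t(a))\ge0$. It satisfies
\begin{equation}\label{eq:gap}
G_{t+1}(a)=G_t(a)+\hat\ell_t(a)-M_t+R_t,
\end{equation}
where $M_t=-\eta_t^{-1}\log\sum_bp_t(b)e^{-\eta_t\hat\ell_t(b)}$ and
\begin{equation}\label{eq:mix}
0\le M_t\le\ell_t(a_t),\qquad \E_t[\ell_t(a_t)-M_t]\le\frac{k\eta_t}{2},\qquad
0\le R_t\le\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)\log k .
\end{equation}
Indeed, $G_t(a)=\hat S_{t-1}(a)-\min_p\{\langle p,\hat S_{t-1}\rangle-H(p)/\eta_t\}$, where $H\in[0,\log k]$ is the entropy. Updating $\hat S$ raises the minimum by $M_t$, and updating $\eta$ lowers it by $R_t$. The bounds on $M_t$ follow from Jensen's inequality and from $e^{-z}\le1-z+z^2/2$ for $z\ge0$. In particular, a gap falls by at most one per round.

\section{Exp3 forgets the means}
\label{sec:forget}

\begin{theorem}\label{thm:forget}
For every action $a$, uniformly over the environments that satisfy \eqref{eq:floor},
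\begin{enumerate}[label=\roman*)]
\item $\max_{t\le T+1}G_t(a)=\oP(T)$ and $\hat S_T(a)=\sum_{t\le T}\ell_t(a_t)+\oP(T)$;
\item $\sum_{t=s}^{u}\big(\ell_t(a_t)-\ell_t(a)\big)\le\oP(T)$, simultaneously for all $1\le s\le u\le T$.
\end{enumerate}
Consequently, Exp3 is not mean-based.
\end{theorem}

Although $\hat S_T(a)$ is unbiased, its typical value does not depend on $a$ to first order. The difference in expectation is carried by rare plays of very improbable actions. To count such plays, define the \emph{depth} $D_t(a)=\log(\eta_t/p_t(a))$. The \emph{clock time} of an interval $I$ of rounds is $\tau=\sum_{t\in I}\eta_t$. The next two lemmas hold conditionally on any history before $I$, uniformly in that history. Their proofs are in \cref{app:depth}.

\begin{lemma}\label{lem:depth}
There are $C$ and $z_0$ such that, for every interval $I$, action $a$ and $z\ge z_0$,
\begin{align*}
N(z)&:=\E\sum_{t\in I}\eta_t\,\ind[z<D_t(a)\le z+1]\le C\Big(1+\frac{\tau}{z\log z}\Big),\\
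U(z)&:=\E\sum_{t\in I}\ind[a_t=a,\ D_t(a)>z]\le Ce^{-z}\Big(1+\frac{\tau}{z}\Big).
\end{align*}
\end{lemma}

Call $a$ \emph{dormant} in a round $t\in I$ if $p_t(a)<\eta_t/\tau^2$. With high probability, the losses of dormant rounds are simply never recorded.

\begin{lemma}\label{lem:balance}
Let $I=\{s,\dots,s+n-1\}\subseteq[s,2s]$. As $\tau\to\infty$, with probability $1-o(1)$ and uniformly in $s\le u\le s+n$,
\[
G_u(a)-G_s(a)=\sum_{t=s}^{u-1}\big(\ell_t(a)-\ell_t(a_t)\big)-\sum_{t=s}^{u-1}\ell_t(a)\,\ind[a\text{ is dormant in round }t]+o(n).
\]
\end{lemma}

\begin{proof}[Proof of \cref{thm:forget}]
Let $d_0=\log(k\beta)=D_1(a)$. Multiplying \eqref{eq:gap} by $\eta_{t+1}$ and using \eqref{eq:mix} gives
\begin{equation}\label{eq:depth}
D_{t+1}(a)\le\max\{D_t(a),d_0\}+e^{D_t(a)}\ind[a_t=a]-\eta_{t+1}M_t .
\end{equation}
Apply \cref{lem:depth} to $I=\{1,\dots,T\}$ and $e^z=\sqrt{T/\log T}$. With probability $1-\mathcal O(1/\sqrt{\log T})$, action $a$ is never played at a depth above $z$. Then \eqref{eq:depth} gives $D_t(a)\le z+e^z$, and hence $G_t(a)\le CT/\sqrt{\log T}$, for all $t\le T+1$. Summing \eqref{eq:gap} and using \eqref{eq:mix} gives the rest of i).

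Gaps are nonnegative. So i) and \cref{lem:balance} give ii) for intervals inside $[T/2,T]$. For any fixed $q$, a general interval splits into at most $q$ pieces inside dyadic blocks and a piece of length at most $2^{-q}T$. This proves ii).

Finally, give reward $1/2$ to action $1$ up to round $3T/4$ and to action $2$ afterwards. Let all other rewards be zero. Then $\alpha_t(1)-\alpha_t(2)\ge1/4$ for all $t\le T$. A mean-based algorithm plays action $2$ in $\oP(T)$ rounds of the last quarter. By ii), Exp3 plays it in all but $\oP(T)$ of them.
\end{proof}

\section{Survival of dominated actions}
\label{sec:main}

\begin{theorem}\label{thm:main}
Let $0<\kappa\le1/100$ and $m\in\mathbb N$. There is a nonempty open set of two-player games with $3m+3$ actions per player such that the following holds for every game in the set and every $\beta>0$. If both players run Exp3, then with probability tending to one as $T\to\infty$, the first player chooses strictly dominated actions in at least
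\[
(1-70\kappa)\,\frac{\kappa m}{\kappa m+64}\;T
\]
of the first $T$ rounds. For $m=1$, these actions are strictly dominated by pure actions.
\end{theorem}

Taking $\kappa$ small and then $m$ large makes the fraction as close to one as we like. The theorem also implies that, almost surely, the limit superior of the frequency is at least this fraction.

The idea is as follows. A seeker can search one of $m$ places or stay idle, and idling is worse than searching a uniformly random place. We embed this game in a cycle that both players follow, so that they earn more than any fixed action would. By \cref{lem:balance}, searching actions are then dormant in a constant fraction of the rounds. A dormant action is occasionally played, receives a huge loss estimate, and falls asleep for a long time. The hider learns which place is no longer searched and hides there. Idling is now better than every search that is still available. If $m$ is large, some place is unsearched nearly all the time.

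The proof has five steps.
\begin{description}
\item[\cref{sec:game}:] We define the games.
\item[\cref{sec:collisions}:] We show that play is almost surely drawn to the cycle.
\item[\cref{sec:limit}:] We derive limit dynamics for windows of order $\sqrt T\log T$ rounds.
\item[\cref{sec:windows}:] We show that these dynamics make many actions dormant, and that one sleeping action makes the seeker idle.
\item[\cref{sec:cover}:] We cover most of the horizon by periods in which some action sleeps.
\end{description}

\subsection{The games}
\label{sec:game}

There are six groups of actions $V_i=\{(i,j):0\le j\le m\}$, $i\in\Z_6$. The first player, the \emph{seeker}, owns the odd groups. The second player, the \emph{hider}, owns the even groups. A player in $V_i$ is \emph{ahead} if the opponent is in $V_{i-1}$, is \emph{behind} if the opponent is in $V_{i+1}$, and \emph{collides} if the opponent is in $V_{i+3}$.

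The seeker's actions $(i,0)$ are \emph{idle} and the others are \emph{searching}. For $j\ge1$, the searching action $(i,j)$ \emph{catches} the hider's action $(i-1,j)$, which we call its \emph{partner}. The hider's action $(i-1,0)$ is a duplicate of $(i-1,1)$ and is also caught by $(i,1)$. It is included so that both players have the same number of actions, and hence the same standard value of $\beta$.

Let $0<\delta\le\kappa/100$ be small enough for \cref{lem:collisions} below, and let $\zeta=\kappa\delta/(1200m)$. We consider all games whose mean rewards lie in $(0,1)$ and differ from those in \cref{tab:game} by less than $\zeta/100$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
The seeker \dots & Seeker, searching & Seeker, idle & Hider\\
\midrule
is ahead & $\kappa+\delta+\delta\,\ind[\text{catch}]+\zeta$ & $\kappa+\delta+\delta/(2m)$ & $\kappa-\delta\,\ind[\text{catch}]$\\
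is behind & $\kappa+\zeta$ & $\kappa$ & $\kappa+\zeta$\\
collides & $\zeta$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{Mean rewards.}
\label{tab:game}
\end{table}

The idle action $(i,0)$ is strictly dominated by the uniform mixture of $(i,1),\dots,(i,m)$. Condition \eqref{eq:floor} holds with $\lambda=1-2\kappa$. We will also use two properties of each player's mean rewards.
\begin{enumerate}[label=(P\arabic*)]
\item They are within $3\delta$ of the \emph{base game}, which pays $0$ in a collision and $\kappa$ otherwise.
\item Any reward when ahead exceeds any reward when behind by an amount in $[\zeta/2,3\delta]$. Both exceed any reward in a collision by at least $\kappa/2$.
\end{enumerate}

\subsection{Collisions become rare}
\label{sec:collisions}

Let $f_t$ be the probability of a collision in round $t$, given the past.

\begin{lemma}\label{lem:collisions}
If $\delta$ is small enough in terms of $\kappa$ and $m$, then for every $\beta>0$, almost surely $f_t\le1/20$ for all large $t$.
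\end{lemma}

In the base game the players share the goal of avoiding collisions, and all rest points with collisions are unstable. The proof in \cref{app:collisions} shows that neither the perturbation nor sleeping actions can hold the process at one of them.

\subsection{Limit dynamics on a window}
\label{sec:limit}

Fix a large constant $K$, depending on $\kappa$, $m$ and $\delta$. For a horizon $T$, let
\[
J=\{\lceil T/2\rceil,\dots,T\},\qquad \eta=\eta_T,\qquad L=\log(1/\eta),\qquad W=\lceil KL/\eta\rceil .
\]
The \emph{window} of a round $s\in J$ is $\{s,\dots,s+W-1\}$. For an action of either player, put
\[
y_t(a)=\eta_tG_t(a)/L,\qquad\text{so that}\qquad p_t(a)=\eta^{\,y_t(a)}.
\]
The action is \emph{awake} if $y_t(a)\le4$, \emph{asleep} otherwise, and \emph{fast asleep} if $y_t(a)\ge3K$. A round is \emph{clean} if every action is awake or fast asleep. Within a window, we measure time by $\theta=(t-s)\eta_s/L$, and ``dormant'' refers to the window as the interval $I$.

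From now on we use \cref{lem:balance} with each loss replaced by its mean given the actions. This changes its sums by martingales with bounded increments, and so by $\oP(n)$.

\begin{lemma}\label{lem:limit}
Take a sequence of horizons $T\to\infty$, rounds $s\in J$, and histories for which $s$ is clean. For each, take an event on which $f_t\le1/20$ throughout the window, with conditional probability bounded away from zero. Then there are a subsequence and one realization from each event with the following limit.

The set of actions awake in round $s$ is constant, and $W\eta_s/L\to K'\in[K,2K]$. For each such action, $y_t(a)$ converges uniformly to a Lipschitz function $y_a(\theta)$, and $\eta_s/L$ times its cumulative loss over dormant rounds converges uniformly to a Lipschitz function $\xi_a(\theta)$. The times spent at the action pairs converge to $\int_0^\theta\pi$, where each $\pi(\theta)$ is a distribution on pairs.

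Let $u_a(\theta)$ be the mean reward of $a$ against the opponent's marginal of $\pi(\theta)$, and let $\bar u(\theta)$ be the mean reward of the owner of $a$ under $\pi(\theta)$. On $[4,K']$ we have $0\le y_a\le1$ and, almost everywhere,
\begin{enumerate}[label=\textup{(D\arabic*)}]
\item $\dot y_a=\bar u-u_a-\dot\xi_a$, where $\dot\xi_a\ge0$, and $\dot\xi_a=0$ if $y_a<1$;
\item $\pi$ uses only actions that were awake in round $s$ and have $y_a=0$;
\item $\pi$ gives mass at most $1/20$ to collisions.
\end{enumerate}
\end{lemma}

\begin{proof}
This is a fluid limit argument of the kind used in queueing theory \citep{dai95}. With probability $1-o(1)$, three things hold in the window. The conclusion of \cref{lem:balance} holds for every action. Actions of probability at most $1/L$ are played $o(W)$ times. All partial sums of $\ind[\text{collision}]-f_t$ are $o(W)$. Choose a realization in each event with these three properties.

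The rescaled counts and dormant losses are $1$-Lipschitz after interpolation, so they converge along a subsequence. By \cref{lem:balance} and $\eta_t/\eta_s\to1$, the $y_t(a)$ converge too, and the equation in (D1) holds on $[0,K']$. The third property gives (D3).

The window has clock time of order $L$, so the threshold for dormancy is $\eta^{1+o(1)}$. Hence $\dot\xi_a=0$ where $y_a<1$, and $\dot\xi_a=1-u_a$ where $y_a>1$. In the latter case $\dot y_a=\bar u-1\le-0.98$. Since $y_a(0)\le4$, we get $y_a\le1$ on $[4,K']$.

Gaps fall by at most one per round, so an action that starts fast asleep keeps $y_t(a)\ge1$. The second property now gives (D2).
\end{proof}

\subsection{Two kinds of windows}
\label{sec:windows}

A searching action is \emph{exposed} if its partner, the three idle actions, and at least one action in each group of the hider are awake. It is \emph{ripe} if it is exposed and
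\[
\eta^{3/2}\le p_t(a)\le\eta/L^2 .
\]
We distinguish two kinds of clean rounds, which may overlap.
\begin{itemize}
\item A clean round is \emph{good} if the idle actions are awake and each group of the seeker contains at least $m/2$ searching actions that are awake and have an awake partner.
\item A clean round is a \emph{trap} if some exposed action is fast asleep.
\end{itemize}

\begin{lemma}\label{lem:windows}
Uniformly in $s\in J$ and the history before $s$, the following holds with probability $1-o(1)$. If $f_t\le1/20$ throughout the window of $s$, then:
\begin{enumerate}[label=\roman*)]
\item if $s$ is good, the window contains at least $\kappa mW/8$ pairs $(t,a)$ with $a$ ripe in round $t$;
\item if $s$ is a trap, the seeker is idle in at least $(1-\kappa)W$ rounds of the window.
\end{enumerate}
\end{lemma}

\begin{proof}
If a claim fails, we can apply \cref{lem:limit} to the events on which it fails. So it suffices to prove each claim, with some slack, for the limit. In this proof, ``awake'' refers to round $s$. We pass to a further subsequence on which all actions selected below are fixed.

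\paragraph{Claim i).}
Select $\lceil m/2\rceil$ disjoint triples of awake searching actions with awake partners, each triple having one action in each group of the seeker. Every action of the hider collides with exactly one member of a triple. By (P1) and (D3), summing over a triple gives
\[
\sum_a(\bar u-u_a)\ge3\Big(\frac{19}{20}\kappa-3\delta\Big)-(2\kappa+9\delta)\ge\frac\kappa2 .
\]
By (D1), the three functions $\xi_a$ together grow by at least $\kappa(K'-4)/2-3\ge\kappa K'/3$ on $[4,K']$. Losses are at most one. So this part of the window contains at least $(\kappa m/6-o(1))W$ pairs $(t,a)$ in which a selected action $a$ is dormant. Dormancy implies $p_t(a)\le\eta/L^2$. For large $T$, all awake actions have $y_t\le3/2$ on this part of the window. Hence $a$ is ripe in each of these pairs.

\paragraph{Claim ii), first step: each player uses one group at a time.}
For almost every $\theta\in[4,K']$, an action in use has $y_a=0$ and $\dot y_a=0$, and so $u_a=\bar u$. By (P1) and (D3), the group it collides with has mass at most $1/20+6\delta/\kappa<1/3$.

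Each player has a group of mass at least $1/3$. These two groups cannot collide, so they are $V_i$ and $V_{i+1}$ for some $i$. The groups $V_{i+3}$ and $V_{i+4}$ collide with them and are unused. Against both $V_i$ and $V_{i+2}$, every action of $V_{i+5}$ is strictly worse than every action of $V_{i+1}$, by (P2). So $V_{i+5}$ is unused. Against $V_{i+1}$, every action of $V_{i+2}$ is strictly better than every action of $V_i$. All actions that a player uses have the same reward, so $V_{i+2}$ is unused as well. We say that play is in \emph{phase $i$}.

\paragraph{Second step: the phases come in cyclic order.}
Every group has an awake action. Let $Y_i$ be the minimum of $y_a$ over the awake actions of $V_i$. By (D1) and (P2), at almost every time of phase $i$:
\begin{itemize}
\item $Y_i=Y_{i+1}=0$;
\item $Y_{i+2}$ decreases at a rate in $[\zeta/2,3\delta]$;
\item each of $Y_{i+3}$ and $Y_{i+4}$ equals $1$ or increases at rate at least $\kappa/2$;
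\item $Y_{i+5}$ equals $1$ or increases at rate at least $\zeta/2$.
\end{itemize}
Start at such a time in $(4,5)$. A nonnegative function has derivative zero at a zero, so $Y_{i+2},\dots,Y_{i+5}$ are positive there. By (D2), phase $i$ continues until $Y_{i+2}$ reaches zero. Just after that moment, only phases $i$ and $i+1$ are possible. Neither increases $Y_{i+2}$, so it stays zero, which excludes phase $i$. Thus phase $i+1$ follows, and we can repeat the argument.

Every phase has length at most $2/\zeta$. A phase $i$ of length $d$ ends with $Y_{i+3}\ge\min\{1,\kappa d/2\}$. The next phase therefore has length at least $\min\{1/(3\delta),2d\}$, unless the window ends first. In particular, the phases do not accumulate. Call a complete phase \emph{short} if its length is below $1/(3\delta)$. The short phases come first and have total length at most $1/\delta$. After the first phase that is not short, each phase $i$ starts with $Y_{i+2}=1$.

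\paragraph{Third step: the seeker searches for time at most $12m/\delta$ in each phase.}
By (D1), every awake action satisfies $\int(u_a-\bar u)\le1$ over a phase. In an odd phase $i$, the seeker is behind and its actions in $V_{i+2}$ are better by at least $\delta/2$. Such a phase has length at most $2/\delta$.

In an even phase $i$ of length $d$, let $d_{\rm s}$ be the time spent searching and $d_{\rm c}$ the time spent in catches. The inequality for an awake action of the hider in $V_{i+2}$ gives $\delta d_{\rm c}\le1$. For the idle action of $V_{i+1}$ it gives
\[
\frac{\delta d_{\rm s}}{2m}-\delta d_{\rm c}-2\zeta d\le1 .
\]
Since $\zeta d\le2$, we get $d_{\rm s}\le12m/\delta$.

\paragraph{Fourth step: one phase in six is very long.}
Let $b\in V_i$ be the partner of an exposed action that is fast asleep. Then $b$ is awake, and the only action that catches it is never used. Consider a complete phase $i$ that is preceded by at least three phases that are not short.

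We claim that $y_b\le1/2$ when this phase starts. Take $b'\in V_i$ with $y_{b'}=0$ at that moment. The preceding phase $i-2$ started with $y_{b'}=1$. Consider the last time at which $y_{b'}=1$. Then $y_b\le y_{b'}$. Since that time, at most $4/\zeta$ units have passed and the seeker has been in $V_{i-1}$. Against this group, the rewards of $b$ and $b'$ differ by at most $\zeta/50$. So (D1) gives $y_b-y_{b'}\le4/50$, as claimed.

Thus phase $i$ starts with $Y_{i+2}-y_b\ge1/2$. During the phase, $b$ is never caught, so the actions of $V_{i+2}$ earn at most $2\zeta$ more than $b$. By (D1), the difference $Y_{i+2}-y_b$ falls at rate at most $2\zeta$. The phase lasts until $Y_{i+2}=0$, so its length is at least $1/(4\zeta)$.

It follows that at most $24\zeta K'+10$ phases are not short. The total time spent searching is at most
\[
5+\frac1\delta+\frac{12m}{\delta}\,(24\zeta K'+10)\le\frac{\kappa K'}2,
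\]
by the choice of $\zeta$ and for $K$ large enough.
\end{proof}

\subsection{Covering the horizon}
\label{sec:cover}

We first check that few actions are asleep at any one time.

\begin{lemma}\label{lem:awake}
Let $I\subseteq[s,2s]$ be an interval of $n\ge L^2/(4\eta)$ rounds that starts in a round $s\in[T/2,T+1]$. Given the history, the following holds with probability $1-o(1)$. All but $o(n)$ rounds of $I$ are clean, and every action with $G_s(a)=o(n)$ is asleep in at most $3\kappa n$ rounds of $I$.
\end{lemma}

\begin{proof}
The clock time satisfies $cL^2\le\tau\le C/\eta$. An action that is asleep but not fast asleep has depth between $2L$ and $3KL$. By \cref{lem:depth}, the expected clock time spent at these depths is at most $CL\,(1+\tau/(L\log L))=o(\tau)$. Markov's inequality gives the first claim.

An action that is asleep has $p_t(a)<\eta^4<\eta_t/\tau^2$, so it is dormant for $I$. Mean losses lie in $[1-2\kappa,1]$ and gaps are nonnegative. By \cref{lem:balance}, the number of dormant rounds is at most $(2\kappa+o(1))n/(1-2\kappa)\le3\kappa n$.
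\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
By \cref{lem:collisions}, with probability $1-o(1)$ we have $f_t\le1/20$ for all $t\ge T/2$. So the conclusions of \cref{lem:windows} hold for all but $\oP(T)$ rounds $s\in J$.

\paragraph{Most rounds are good.}
By \cref{thm:forget}, we can apply \cref{lem:awake} to $I=J$ and all actions. Some idle action is asleep in at most $9\kappa|J|$ rounds. A given searching action or its partner is asleep in at most $6\kappa|J|$ rounds. For a given group, this happens to more than $m/2$ searching actions at once in at most $12\kappa|J|$ rounds. So with probability $1-o(1)$, at least $(1-46\kappa)|J|$ rounds of $J$ are good.

\paragraph{Marking.}
Go through $J$ in order. We \emph{mark} a round $t$ that is not yet covered if
\begin{itemize}
\item the seeker plays a ripe action $a$ and has a loss of at least $1/2$, and
\item the hider plays an action whose probability is at least $\eta$.
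\end{itemize}
The mark \emph{covers} the next $n_t=\lceil1/(4p_t(a))\rceil$ rounds. The covered intervals are disjoint and have lengths between $L^2/(4\eta)$ and $\eta^{-3/2}$. Let $X$ be their total length.

In an uncovered round, a ripe action $a$ causes a mark with probability at least $(1-4\kappa-k\eta)p_t(a)\ge p_t(a)/2$. So each ripe action adds at least $1/8$ to the conditional expectation of the increment of $X$. The conditional second moment of the increment is at most $k\eta^{-3/2}$, and these moments sum to $\mathcal O(T^{7/4})$. By Chebyshev's inequality,
\[
X\ge\tfrac18\,\#\{(t,a):t\in J\text{ is uncovered and $a$ is ripe in round $t$}\}-\oP(T).
\]
There are $\mathcal O(T\eta/L^2)$ marks and $W=\mathcal O(L/\eta)$. So only $o(T)$ uncovered rounds have a window that meets a covered round or leaves $J$. Apply \cref{lem:windows}~i) to the remaining good uncovered rounds. Each round lies in at most $W$ windows, and hence
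\[
X\ge\frac{\kappa m}{64}\big((1-46\kappa)|J|-X\big)-\oP(T).
\]
Rearranging,
\begin{equation}\label{eq:covered}
X\ge(1-46\kappa)\,\frac{\kappa m}{\kappa m+64}\,|J|-\oP(T).
\end{equation}

\paragraph{Most covered rounds are traps.}
Condition on the history up to a mark in round $t$, caused by $a$. Since $\hat\ell_t(a)\ge1/(2p_t(a))$ and gaps fall by at most one per round, the gap of $a$ is at least $1/(4p_t(a))-1\ge L^2/(5\eta)$ in all covered rounds. So $a$ is fast asleep in all of them once $T$ is large.

Six awake actions show that $a$ was exposed in round $t$: the three idle actions, the partner, and one action from each of the other two groups of the hider. By the second condition for a mark, their gaps in round $t+1$ are $\mathcal O(L/\eta)=o(n_t)$. By \cref{lem:awake}, with conditional probability $1-o(1)$, at least $(1-19\kappa)n_t$ of the covered rounds are clean and have all six actions awake. These rounds are traps.

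The intervals for which this fails have expected total length $o(1)\,\E X=o(T)$. Only $o(T)$ covered rounds lie beyond $T$. So $J$ contains at least $(1-19\kappa)X-\oP(T)$ traps.

\paragraph{Counting idle rounds.}
Apply \cref{lem:windows}~ii) to the traps, and use again that a round lies in at most $W$ windows. Together with \eqref{eq:covered}, this shows that the seeker is idle in at least
\[
(1-\kappa)(1-19\kappa)X-\oP(T)\ \ge\ (1-66\kappa)\,\frac{\kappa m}{\kappa m+64}\,|J|-\oP(T)
\]
rounds of $J$. Summing over a large fixed number of dyadic blocks below $T$ completes the proof.
\end{proof}

\section{How much exploration restores elimination?}

Very little is needed. The following standard argument shows that \cref{thm:main} is due to the absence of exploration and not to the games themselves. It does not use \eqref{eq:floor}.

\begin{proposition}
Mix the distribution of Exp3 with the uniform distribution, giving the latter weight $\epsilon_t=\min\{1,\log^2(t+1)/t\}$, and use the mixed probabilities in $\hat\ell_t$. Then in every game and against every opponent, a strictly dominated action is almost surely played $\mathcal O(\log^3T)$ times in the first $T$ rounds.
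\end{proposition}

\begin{proof}
We have $\E_t[\hat\ell_t(a)^2]\le k/\epsilon_t$ and $\sum_t1/(t^2\epsilon_t)<\infty$. The strong law for martingales gives $\hat S_t(a)=\sum_{s\le t}\E_s[\ell_s(a)]+o(t)$ almost surely. If $b$ is strictly dominated, then eventually $\hat S_t(b)-\min_a\hat S_t(a)\ge ct$, and so $p_t(b)\le\epsilon_t+e^{-c\sqrt t}$. The conditional Borel--Cantelli lemma gives the claim.
\end{proof}

\section{Conclusion}

The mean-based variants of Exp3 and the textbook algorithm have different long-run behavior in games. The former converge to rationalizable actions. The latter forgets its average rewards and can play strictly dominated actions in almost every round, although its estimates are unbiased and its mean motion eliminates such actions. Predictions about Exp3 that rest on the mean-based property, including those for algorithmic pricing, should therefore name the version they assume.

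Our results are asymptotic. The error terms involve iterated logarithms, so the proof says little about horizons that can be simulated. The games have small mean rewards and small margins of domination. We do not know whether a frequency close to one is possible for actions dominated by pure actions. Our games also rely on a cycle, and we make no claim about Bertrand competition itself.

\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{appendix}

\section{Additional proofs}

\subsection{Depth and dormant rounds}
\label{app:depth}

We fix the action $a$ and write $D_t=D_t(a)$.

\begin{proof}[Proof of \cref{lem:depth}]
Let $z$ be so large that $\max\{\log(z/2),d_0\}+z/2\le z-1$, and put
\[
\phi(d)=\min\{2,\max\{0,d-z+1\}\}.
\]
We read off three facts from \eqref{eq:depth}.
\begin{itemize}
\item If $a$ is not played, then $\phi(D_t)$ does not increase.
\item If $a$ is not played and $z<D_t\le z+1$, then $\phi(D_t)$ falls by at least $\min\{1,\eta_{t+1}M_t\}$.
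\item If $a$ is played, then $\phi(D_t)$ rises by at most $2$, and it can rise only if $D_t>\log(z/2)$.
\end{itemize}
When $D_t>z$ we have $p_t(a)\le\eta_t$. By \eqref{eq:floor} and \eqref{eq:mix}, after a constant number of rounds we then have $\eta_t\le1$ and
\[
\E_t\big[M_t\ind[a_t\ne a]\big]\ge\lambda-k\eta_t/2-\eta_t\ge\lambda/2 .
\]
Sum the increments of $\phi(D_t)$ over $I$, and use $0\le\phi\le2$ and $\eta_{t+1}\ge\eta_t/2$. This gives
\begin{equation}\label{eq:NU}
N(z)\le C+C\,U(\log(z/2)).
\end{equation}
On the other hand, $U(z)=\E\sum_{t\in I}\eta_te^{-D_t}\ind[D_t>z]$. Therefore
\begin{equation}\label{eq:UN}
U(z)\le\tau e^{-z}\qquad\text{and}\qquad U(z)\le\sum_{j\ge0}e^{-z-j}N(z+j).
\end{equation}
The first bound and \eqref{eq:NU} give $N(z)\le C(1+\tau/z)$. Inserting this into the second bound gives the claim for $U$. Inserting that claim into \eqref{eq:NU} gives the claim for $N$, after increasing $z_0$.
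\end{proof}

\begin{proof}[Proof of \cref{lem:balance}]
On $I$, each $\eta_t$ is within a constant factor of $\tau/n$. Also $\tau\to\infty$ forces $s\to\infty$, so $\tau=o(n)$. Define $z$ by $e^z=\tau/\sqrt{\log\tau}$. We sum \eqref{eq:gap} and make four approximations.
\begin{enumerate}
\item By \eqref{eq:mix}, replacing $M_t-R_t$ by $\ell_t(a_t)$ causes an expected total absolute error of at most $C\tau=o(n)$.
\item By \cref{lem:depth}, $U(z)=\mathcal O(1/\sqrt{\log\tau})$. So with probability $1-o(1)$, we have $\hat\ell_t(a)=0$ whenever $D_t>z$.
\item The sums of $(\hat\ell_t(a)-\ell_t(a))\ind[D_t\le z]$ form a martingale. Its variance is at most $\sum_{t\in I}e^z/\eta_t\le Cn^2/\sqrt{\log\tau}$. By Doob's inequality, it is uniformly $\oP(n)$.
\item By \cref{lem:depth}, the expected clock time with $z<D_t\le2\log\tau$ is at most
\[
C\log\tau\,\Big(1+\frac{\tau}{\log\tau\,\log\log\tau}\Big)=o(\tau).
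\]
So there are $\oP(n)$ such rounds.
\end{enumerate}
The action is dormant exactly when $D_t>2\log\tau$, and the claim follows.
\end{proof}

\subsection{Collisions}
\label{app:collisions}

\begin{proof}[Proof of \cref{lem:collisions}]
We use the framework of stochastic approximation \citep{benaim99}. The last step is a nonconvergence argument in the spirit of \citet{pemantle90}. We give it in full, since $\sum_t\eta_t^2=\infty$ and the unstable set is not a single point. The parameters $\mu$, $\rho\le1/100$ and $\delta$ are chosen small in this order, and none of them depends on $\beta$.

\paragraph{The mean motion.}
Consider either player, and let $\mathbf e_a$ be the $a$-th unit vector. At a fixed learning rate, the update removes mass $h=p_t(a_t)(1-e^{-\eta_t\hat\ell_t(a_t)})$ from $a_t$ and renormalizes. Here $0\le h\le\eta_t\ell_t(a_t)$ and $\E_t[\eta_t\ell_t(a_t)-h]\le k\eta_t^2/2$. The change of learning rate raises all probabilities to the power $\sqrt{t/(t+1)}$ and renormalizes, which moves them by $\mathcal O(1/t)$. For large $t$, it follows that
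\begin{equation}\label{eq:sa}
\Delta p_t=\eta_t\,\ell_t(a_t)\,(p_t-\mathbf e_{a_t})+B_t,\qquad |B_t|\le4\eta_t,\qquad \E_t|B_t|\le C\eta_t^2 .
\end{equation}
The conditional mean of the first term is $\eta_t$ times the replicator vector field.

Label each group $V_i$ by $g=i\bmod3$, so that a collision means equal labels. Let $P$ and $Q$ be the two players' distributions of labels. Then $f=\langle P,Q\rangle$. In the base game, the replicator dynamics gives
\begin{equation}\label{eq:ode}
\dot P_g=\kappa P_g(f-Q_g),\qquad \dot Q_g=\kappa Q_g(f-P_g).
\end{equation}
Along this flow,
\[
\dot f=-\kappa\sum_gP_g(Q_g-f)^2-\kappa\sum_gQ_g(P_g-f)^2 .
\]
So $f$ strictly decreases outside the set $\mathcal E$ of rest points. This set consists of $\{f=0\}$ and seven isolated points, at which $P=Q$ is uniform on a nonempty set of labels.

\paragraph{The process stays near one part of $\mathcal E$.}
Let $\psi$ be the time-one map of \eqref{eq:ode}. By \eqref{eq:sa}, Azuma's inequality and the Borel--Cantelli lemma, the noise accumulated during one unit of clock time tends to zero almost surely. By (P1) and Gr\"onwall's inequality, $(P,Q)$ eventually follows \eqref{eq:ode} up to an error $\mathcal O(\delta)$ during each such unit. Sample the process at integer clock times.

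Choose $\rho'$ so that the flow keeps points within $\rho'$ of $\mathcal E$ within $\rho/2$ of it for one unit of time. By compactness, there is $\omega>0$ such that $\psi$ lowers $f$ by at least $2\omega$ at all points at distance at least $\rho'$ from $\mathcal E$. Cut $[0,1]$ into pieces shorter than $\omega$, at finitely many levels outside $\{0,1/3,1/2,1\}$. For each such level $l$, the maximum of $f\circ\psi$ on $\{f\le l\}$ is below $l$.

If $\delta$ is small, the sampled values of $f$ therefore eventually cross no level upwards, and so they settle in one piece. From then on, all samples are within $\rho'$ of $\mathcal E$. The steps of the process tend to zero. Hence it eventually stays within $\rho$ of $\{f=0\}$, or within $\rho$ of one of the seven points. The first case gives the lemma. It remains to exclude the others.

\paragraph{The six boundary points.}
Near such a point, the seeker's expected reward is at most $\kappa/2+\mathcal O(\kappa\rho+\delta)$. An action with an unused label earns at least $\kappa-\mathcal O(\kappa\rho+\delta)$. Staying there forever causes linear regret, by the strong law for martingales. By \cref{thm:forget}~ii), this has probability zero.

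\paragraph{The interior point.}
Let $\mathcal N$ be the set of states in which $(P,Q)$ is within $\rho$ of the uniform pair. On $\mathcal N$ we use the smooth coordinates $v=P-Q$ and $w=(P+Q,\chi)$, where $\chi$ lists the conditional distributions within the six groups. In these coordinates $\mathcal N$ is convex. The base game leaves $\chi$ constant. Linearizing \eqref{eq:ode} shows that the Jacobian of the replicator field on $\mathcal N$, in the blocks $(v,P+Q,\chi)$, is
\begin{equation}\label{eq:jacobian}
\operatorname{diag}(\kappa/3,\,-\kappa/3,\,0)+\mathcal O(\rho+\delta).
\end{equation}

Start two independent copies of the process from the same state in $\mathcal N$ in a late round. Let $z_t=(z_t^v,z_t^w)$ be the difference of their coordinates, and put
\[
F(z)=|z^v|^2-\mu|z^w|^2,\qquad F_t=F(z_t).
\]
The following estimates hold while both copies are in $\mathcal N$.

In each copy, with probability at least $1/2$, the two labels differ and the seeker's loss is at least $1/2$. The main term of \eqref{eq:sa} then moves $v$ by at least $\eta_t/4$, while its mean moves $v$ by $\mathcal O(\rho+\delta)\eta_t$. By independence of the copies, $\E_t|\Delta z_t^v|^2\ge\eta_t^2/20$ for large $t$. Since $|\Delta z_t^w|=\mathcal O(\eta_t)$, we can fix $\mu\in(0,1)$ such that $\E_t[F(\Delta z_t)]\ge\eta_t^2/40$.

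By \eqref{eq:jacobian}, the derivative of $F$ along the difference of the two vector fields is at least
\[
\frac{2\kappa}{3}|z^v|^2-\mathcal O(\rho+\delta)|z|^2
=\frac\kappa3F(z)+\frac\kappa3\big(|z^v|^2+\mu|z^w|^2\big)-\mathcal O(\rho+\delta)|z|^2 .
\]
The remainder in \eqref{eq:sa} and the change of coordinates contribute $\mathcal O(\eta_t^2|z_t|)=o(\eta_t|z_t|^2+\eta_t^2)$ to $\E_t\Delta F_t$. So for small $\rho$ and $\delta$ there is $c_1>0$ such that, for large $t$,
\[
\E_t\Delta F_t\ge\frac\kappa3\eta_tF_t+2c_1\eta_t\big(|z_t|^2+\eta_t\big),\qquad
|\Delta F_t|\le C\eta_t\big(|z_t|+\eta_t\big).
\]

Stop when a copy leaves $\mathcal N$ or when $F_t<-c_1\eta_t$. Before stopping, $\E_t\Delta F_t\ge c_1\eta_t(|z_t|^2+\eta_t)$. As $F$ is bounded and $\sum_t\eta_t^2=\infty$, we stop almost surely. Moreover, for a small constant $c_2>0$,
\[
\E_t\exp(-c_2\Delta F_t/\eta_t)\le1-c_1c_2\eta_t/2 .
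\]
Since $F_{t+1}\ge-C\eta_t$, replacing $\eta_t$ by $\eta_{t+1}$ in $\exp(-c_2F_{t+1}/\eta_t)$ costs a factor of at most $1+C\eta_t^2$. Thus $\exp(-c_2F_t/\eta_t)$ is a supermartingale until we stop, and it starts at $1$. The probability of stopping with $F_t<-c_1\eta_t$ is at most $e^{-c_1c_2}$.

So both copies stay in $\mathcal N$ forever with probability at most $e^{-c_1c_2}$. One copy does so with probability at most $e^{-c_1c_2/2}<1$, from every state and in every late round. By L\'evy's zero--one law, the process eventually stays in $\mathcal N$ with probability zero.
\end{proof}

\end{document}
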